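# The Worst-Case Convergence Rate of Alternating Least Squares for Tensor Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Least Squares (ALS) for tensor canonical correlation analysis is known to converge at a rate governed by an unspecified Łojasiewicz exponent. We bound this exponent for every admissible data set and construct data sets that nearly attain the bound. For two samples of order-$m$ tensors with all modes of size $d$, the worst-case error after $k$ sweeps decays like $k^{-1/\Gamma}$, where $\Gamma=\Theta(m)^{2m(d-1)}$ uniformly in $m,d\ge2$. The upper bound allows inexact least squares steps. The lower bound holds on an open set of starting points near a strict local maximum. For whitened data, the results sharpen the known rate of the classical higher-order power method and show that its exponential dependence on the dimension is unavoidable.

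## 1 Introduction

Canonical Correlation Analysis (CCA) [15] looks for the most correlated pair of linear features of two data sets. When the observations are matrices or tensors, one can require the two loadings to have rank one. This gives two-dimensional CCA [19] and the Tensor Canonical Correlation Analysis (TCCA) of Chen, Kolar and Tsay [3].

The main theorem of [3], their Theorem 4.2, concerns data with positive definite sample covariances. It states that ALS converges to a stationary point from any start with positive correlation. The rate is expressed through the exponent in the Łojasiewicz gradient inequality, which is not estimated. The revised version of [3] points out that this exponent is hard to compute. The theorem therefore does not say how slow ALS can be on data of a given shape.

This paper answers that question. The exponent is controlled by a count of complex critical points, and this count has the right size up to an absolute constant per parameter.

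### 1.1 Main Contributions

- We prove the rate $O(k^{-1/(\Delta-1)})$, where $\Delta$ is explicit and depends only on the shapes (Theorem 4.1). No genericity or isolatedness is assumed. The covariance assumption of [3] is weakened, and each subproblem need only be solved to a fixed relative accuracy.
- For whitened data, $\Delta$ can be taken to be the number of singular vector tuples of a generic tensor.
- We construct whitened data on which ALS converges to the global maximum at the exact rate $k^{-1/(L-2)}$ with $L=2(m!)^{d-1}$. For $10\times10$ matrices this is $k^{-1/1022}$. For large $m$, a second construction nearly squares $L$ (Theorem 4.5).
- Together these results determine the worst-case exponent up to an absolute constant in its base (Corollary 4.8).

## 2 Related works

The revised version of [3] adds local linear convergence under a probabilistic model, and [13] treats more blocks and higher ranks. To our knowledge, no explicit model-free rate for the iterates of TCCA has been published.

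For whitened data, ALS is the higher-order power method (HOPM) [6], whose iterates converge by a theorem of Uschmajew [22]. Espig and Khachatryan [10] showed that the convergence can be sublinear. The closest work to ours is that of Hu and Li [16], who proved an explicit sublinear rate for all tensors and a linear rate for almost all tensors. Their explicit rate, like that of [17], rests on the estimate of D'Acunto and Kurdyka [5]: a polynomial of degree $D$ in $r$ variables satisfies inequality (L) below with $L=D(3D-3)^{r-1}$. For a $2\times2\times2$ tensor, viewed as a cubic in six variables, this estimate gives $L=23328$. Theorem 4.1 gives $L=7$. We know of no earlier example in which the exponent of HOPM grows exponentially with the dimension. Sharp worst-case exponents were recently found for a different problem, deep matrix factorization [9].

Several of our tools are borrowed. At isolated zeros or critical points, the exponent is known to be bounded through Bézout or Milnor numbers [14, 7]. Reading exponents off a normalized blow-up is due to Lejeune-Jalabert and Teissier [20]. Ein and Lazarsfeld [8] bound the multiplicities of its exceptional divisors by degrees, and [21] studies non-isolated singularities through linear perturbations. Our examples imitate the classical chain $y_{i+1}=y_i^p$; see Kollár [18]. The difficulty here is that a TCCA score is linear in each factor and the covariances must stay positive definite. We produce the powers from products of linear forms in general position, as in Chung–Yao interpolation [4].

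## 3 Preliminaries

### 3.1 Multilinear Algebra and Notation

The samples are $\mathcal X_t\in\mathbb R^{d_1\times\cdots\times d_m}$ and $\mathcal Y_t\in\mathbb R^{d'_1\times\cdots\times d'_m}$, for $t=1,\dots,n$. Modes of size one are allowed, so the two orders may in effect differ. Put $s_j=d_j-1$, $s'_j=d'_j-1$ and

$$N=\sum_j(s_j+s_j')\ge1,\qquad \nu=\frac{(\sum_j s_j)!}{\prod_j s_j!},\qquad \nu'=\frac{(\sum_j s'_j)!}{\prod_j s'_j!}.$$

The outer product is written $\circ$. For $x=(x_1,\dots,x_m)$ with $x_j\in\mathbb R^{s_j}$, let

$$\mathcal U(x)=(1,x_1)\circ\cdots\circ(1,x_m),$$

and define $\mathcal V(x')$ in the same way for the second shape.

A polynomial $g(x)$ is *multi-affine* if it has degree at most one in each $x_j$. There is then a unique linear functional $g[\cdot]$ on tensors with $g[\mathcal U(x)]=g(x)$. The functional of the constant $1$ is written $\mathbf 1[\cdot]$. Every polynomial of degree at most two in each $x_j$ is a quadratic form in $\mathcal U(x)$.

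The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

### 3.2 Counting Solutions

We use two published counts.

**Lemma 3.1** (Bézout's inequality [12, Section 12.3]). *Let $J$ be an irreducible complex projective variety of dimension $q$ and degree $\delta$. For $a\ge1$, any $q+1$ equations of bidegree $(a,1)$ have at most $(q+1)a^q\delta$ isolated solutions in $J\times\mathbb P^1$.*

The Segre varieties of rank-one tensors of our two shapes have degrees $\nu$ and $\nu'$. Their join has dimension $N+1$ and degree $\nu\nu'$ [12, Section 8.4].

A *singular vector tuple* of a complex tensor of shape $e_1\times\cdots\times e_M$ is a point $([U_1],\dots,[U_M])$ of $\prod_i\mathbb P^{e_i-1}$ such that, for each $i$, contracting the tensor with all factors except $U_i$ gives a multiple of $U_i$.

**Lemma 3.2** (Friedland and Ottaviani [11, Theorem 1]). *A generic tensor has finitely many singular vector tuples. Their number $\operatorname{sv}(e_1,\dots,e_M)$ is the coefficient of $\prod_i t_i^{e_i-1}$ in*

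$$\prod_{i=1}^M\ \sum_{a=0}^{e_i-1}\hat t_i^{\,a}\,t_i^{\,e_i-1-a},\qquad \hat t_i=\sum_{l\ne i}t_l .$$

In particular $\operatorname{sv}(2,\dots,2)=M!$. The count is nondecreasing in each $e_i$, since raising $e_i$ by one multiplies the $i$-th factor by $t_i$ and adds $\hat t_i^{\,e_i}$.

### 3.3 Convergence Analysis via Łojasiewicz Inequality

Let $\rho$ be analytic on a product of spheres. We write the gradient inequality near a point $Z^*$ as

$$|\rho(Z)-\rho(Z^*)|^{1-1/L}\le C\|\nabla\rho(Z)\|.\tag{L}$$

Thus $1/L$ is the exponent $\theta$ of [3]. Consider two conditions on a sequence $(Z_k)$.

- **Sufficient ascent:**
$$\rho(Z_{k+1})-\rho(Z_k)\ge c\|\nabla\rho(Z_k)\|^2.\tag{A1}$$
- **Step bound:**
$$\|Z_{k+1}-Z_k\|\le C\|\nabla\rho(Z_k)\|.\tag{A2}$$

The next lemma is standard [1, 2]. We include the proof to fix the exponents.

**Lemma 3.3.** *Suppose that (A1) and (A2) hold, and that (L) holds with the same $L>2$ at every cluster point. Then $Z_k$ converges to a stationary point $Z^*$, and*

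$$\|Z_k-Z^*\|=O(k^{-1/(L-2)}),\qquad \rho(Z^*)-\rho(Z_k)=O(k^{-L/(L-2)}).$$

*Proof.* Let $\rho^*=\lim\rho(Z_k)$ and $e_k=\rho^*-\rho(Z_k)$. By (A1), $\nabla\rho(Z_k)\to0$. If some $e_k=0$, the sequence is constant from then on, so assume all $e_k>0$.

The cluster set is compact and $\rho=\rho^*$ on it. Hence $e_k^{1-1/L}\le C\|\nabla\rho(Z_k)\|$ for large $k$. With $\gamma=1-2/L$, convexity and (A1) give

$$e_{k+1}^{-\gamma}-e_k^{-\gamma}\ge\gamma e_k^{-1-\gamma}(e_k-e_{k+1})\ge c.$$

This is the rate for $e_k$. Concavity, (A1) and (A2) give

$$e_k^{1/L}-e_{k+1}^{1/L}\ge L^{-1}e_k^{1/L-1}(e_k-e_{k+1})\ge c\|Z_{k+1}-Z_k\|.$$

Summing shows that $Z_k$ converges and that $\|Z_k-Z^*\|\le Ce_k^{1/L}$. □

## 4 Tensor Canonical Correlation Analysis

Let $Z=(U_1,V_1,\dots,U_m,V_m)$ range over tuples of unit vectors. Put $\mathcal U=U_1\circ\cdots\circ U_m$ and $\mathcal V=V_1\circ\cdots\circ V_m$. TCCA maximizes the sample correlation $\rho(Z)=T/\sqrt{AB}$, where

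$$T=\frac1n\sum_t\langle\mathcal U,\mathcal X_t\rangle\langle\mathcal V,\mathcal Y_t\rangle,\qquad A=\frac1n\sum_t\langle\mathcal U,\mathcal X_t\rangle^2,\qquad B=\frac1n\sum_t\langle\mathcal V,\mathcal Y_t\rangle^2 .$$

The data are *whitened* if both sample covariances are identity matrices.

A positive semidefinite matrix $\Sigma$ of size $r$ is the sample covariance of the $2r$ columns of $\pm\sqrt r\,\Sigma^{1/2}$. We may therefore specify a centered data set by giving forms $A,B,T$ whose joint covariance matrix is positive semidefinite.

### 4.1 Algorithms

Let $\mathbf X_j\in\mathbb R^{n\times d_j}$ have as its $t$-th row the contraction of $\mathcal X_t$ with all current $U_i$, $i\ne j$. Define $\mathbf Y_j$ similarly. ALS [3] replaces $U_j$ by the normalization of $\mathbf X_j^\dagger\mathbf Y_jV_j$, and treats $V_j$ symmetrically. Each update attains the maximum $\bar\rho$ of $\rho$ over the factor being updated. We analyze the following relaxation, with a fixed $\eta\in(0,1]$.

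> **Algorithm 1: $\eta$-ALS**
>
> **Input:** the samples and $Z_0$.
>
> To obtain $Z_{k+1}$ from $Z_k$, visit $U_1,V_1,\dots,U_m,V_m$ in turn. Replace the visited factor by any unit vector whose new correlation $\rho^+$ satisfies
> $$\rho^+-\rho\ge\eta(\bar\rho-\rho).\tag{1}$$

Exact ALS is the case $\eta=1$. Condition (1) also holds if a least squares solver, started from the best multiple of $U_j$, reduces its suboptimality by the factor $1-\eta$. To see this, assume $\rho>0$ and scale $\mathbf Y_jV_j$ to unit length. The initial and optimal squared residuals are $1-\rho^2$ and $1-\bar\rho^2$. The final one is below $1$, which forces $\rho^+>0$, and it is at least $1-(\rho^+)^2$. Hence

$$(\rho^+)^2\ge\eta\bar\rho^2+(1-\eta)\rho^2\ge\big(\eta\bar\rho+(1-\eta)\rho\big)^2.$$

### 4.2 Convergence Analysis

**Assumption 1.**

- *$A$ and $B$ are positive on nonzero rank-one tensors.*
- *$\rho(Z_0)>0$.*

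The assumption in [3] requires positivity on all nonzero tensors.

**Theorem 4.1.** *Let*

$$\Delta=(N+2)\min\{(2m-1)^N,\ 2^N\nu\nu'\}.$$

*Under Assumption 1, inequality (L) holds with $L=\Delta+1$ at every point where $\rho>0$. Every run of $\eta$-ALS converges to a stationary point $Z^*$, and*

$$\|Z_k-Z^*\|=O\big(k^{-1/(\Delta-1)}\big),\qquad \rho(Z^*)-\rho(Z_k)=O\big(k^{-(\Delta+1)/(\Delta-1)}\big).$$

*For whitened data, the same holds with $\Delta=\max\{2,\operatorname{sv}(d_1,\dots,d_m,d'_1,\dots,d'_m)\}$.*

The implied constants depend on the data and the run. The last statement covers HOPM for any real tensor: take the cross-covariance to be a small multiple of that tensor.

*Proof.* We verify the hypotheses of Lemma 3.3.

**(Ascent conditions)** We start with the algorithm.

**Lemma 4.2.** *Under Assumption 1, $\eta$-ALS satisfies (A1) and (A2). The constants depend only on the data, $\eta$, and a positive lower bound $\rho_0$ for $\rho(Z_0)$.*

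*Proof.* By compactness, all the matrices $\mathbf X_j,\mathbf Y_j$ have full column rank and condition number at most some $\kappa$.

Consider an update of $U_j$; the case of $V_j$ is symmetric. Let $\xi=\mathbf X_jU_j/\|\mathbf X_jU_j\|$. The projection of $\mathbf Y_jV_j/\|\mathbf Y_jV_j\|$ onto the range of $\mathbf X_j$ is $\bar\rho\,\bar\xi$ for a unit vector $\bar\xi$. If $\phi$ is the angle between $\xi$ and $\bar\xi$, then $\rho=\bar\rho\cos\phi\ge\rho_0$, so $\phi<\pi/2$. Differentiation gives

$$\nabla_{U_j}\rho=\frac{\bar\rho\,\mathbf X_j^\top(\bar\xi-\xi\cos\phi)}{\|\mathbf X_jU_j\|},\qquad\text{so}\qquad \frac{\rho_0}{\kappa}\sin\phi\le\|\nabla_{U_j}\rho\|\le\kappa\sin\phi .$$

By (1), the gain is at least $\eta\bar\rho(1-\cos\phi)\ge\frac12\eta\rho_0\sin^2\phi$. The new normalized score $\xi^+$ makes an angle at most $\phi$ with $\bar\xi$, so $\|\xi^+-\xi\|\le2\sin\phi$. Applying $\mathbf X_j^\dagger$ and normalizing gives $\|U_j^+-U_j\|\le4\kappa\sin\phi$.

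Let $\delta_i$ be the norm of the $i$-th block gradient just before the $i$-th update of a sweep. We have shown that this update gains at least $c\delta_i^2$ and moves by at most $C\delta_i$. Let $\delta_i^0$ be the norm of the same block gradient at $Z_k$. Since $\nabla\rho$ is Lipschitz,

$$|\delta_i-\delta_i^0|\le C\sum_{l<i}\delta_l.$$

This gives $\sum_i\delta_i^0\le C\sum_i\delta_i$ directly, and the reverse inequality by induction on $i$. Thus $\sum_i\delta_i\asymp\|\nabla\rho(Z_k)\|$, and both conditions follow. □

**(Counting critical points)** Fix $Z^*$ with $\rho(Z^*)>0$. After an orthogonal change of basis in each mode, every factor of $Z^*$ is the first basis vector. Then $z=(x,x')\in\mathbb R^N$ is an analytic chart centered at $Z^*$. By scale invariance, $\rho=T/\sqrt{AB}$ in this chart, with the forms evaluated at $\mathcal U(x)$ and $\mathcal V(x')$.

Choose a ball $\Omega\subset\mathbb C^N$ about $0$, of radius less than one, on which $TAB\ne0$. On $\Omega$ we have $\rho=T\omega$, where $\omega=(AB)^{-1/2}$ is holomorphic. A *slice* is a subset of $\Omega$ obtained by fixing fewer than $N$ of the coordinates, possibly none.

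**Lemma 4.3.** *Let $\hat T$ be a complex multi-affine polynomial in $(x,x')$. On any slice, $\hat T\omega$ has at most $\Delta$ nondegenerate critical points at which $\hat T\neq0$.*

*Proof.* Fixing coordinates does not raise the degree in any mode, and the general bound $\Delta$ is nondecreasing in all $s_j,s_j'$. For that bound we may therefore assume that no coordinate is fixed, provided we allow $A$ and $B$ to have complex coefficients. Put

$$\Phi=\alpha\beta\hat T-\tfrac\lambda2(\alpha^2A+\beta^2B)$$

and consider the $N+2$ equations

$$\nabla_z\Phi=0,\qquad \alpha\,\partial_\alpha\Phi=0,\qquad\beta\,\partial_\beta\Phi=0.\tag{2}$$

Where $\alpha\beta\hat TAB\ne0$, the last two say that $\alpha\beta\hat T=\lambda\alpha^2A=\lambda\beta^2B$. The others then say that $\nabla\log(\hat T\omega)=0$. So each critical point being counted gives two isolated solutions $([\alpha:\beta],z,\lambda)$.

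The points $[\alpha\,\mathcal U(x):\beta\,\mathcal V(x')]$ with $\alpha\beta\ne0$ form an open subset of the join of the two Segre varieties. On the product of the join with the $\lambda$-line $\mathbb P^1$, the equations (2) have bidegree $(2,1)$. Lemma 3.1 bounds the number of critical points by $\frac12(N+2)2^{N+1}\nu\nu'$.

Alternatively, substitute $\alpha=a^m$, $x=\xi/a$, $\beta=b^m$ and $x'=\xi'/b$. Then $\Phi$ becomes a form of degree $2m$ in $(a,\xi,b,\xi')$. For $ab\ne0$, system (2) is equivalent to the vanishing of its $N+2$ partial derivatives. Each critical point now gives $2m$ isolated solutions in $\mathbb P^{N+1}\times\mathbb P^1$. Lemma 3.1 bounds the number of critical points by

$$\frac{(N+2)(2m-1)^{N+1}}{2m}\le(N+2)(2m-1)^N.$$

Now let the data be whitened. On a slice, $AB$ is a product over the modes of factors $\mu+u^\top u$. Here $u$ lists the free coordinates of the mode, and the constant $\mu$ is nonzero because $\Omega$ has radius less than one. Write $\hat T$ as a multilinear form in the vectors $\tilde U=(\sqrt\mu,u)$. Then $(\hat T\omega)^2=\hat T^2/\prod\tilde U^\top\tilde U$ is homogeneous of degree zero in each $\tilde U$, and its critical points with $\hat T\ne0$ are singular vector tuples of $\hat T$. Nondegenerate critical points survive a small generic perturbation of $\hat T$. Lemma 3.2 and the monotonicity of $\operatorname{sv}$ give the bound. □

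**(Gradient inequality)** We now turn the count into an exponent.

**Lemma 4.4.** *The function $f=\rho-\rho(Z^*)$ satisfies $|f|^{\Delta}\le C\|\nabla f\|^{\Delta+1}$ near $0\in\mathbb C^N$.*

*Proof.* We may assume that $\nabla f(0)=0$ and $f\not\equiv0$. A holomorphic function is constant on each irreducible component of its critical set. After shrinking $\Omega$, $f$ therefore vanishes on its critical set.

Let $\widetilde\Omega$ be the normalization of the closure of the graph of $z\mapsto[\nabla f(z)]$ in $\Omega\times\mathbb P^{N-1}$. Let $\pi:\widetilde\Omega\to\Omega$ be the projection. This is the normalized blow-up of the Jacobian ideal, and it has the following standard properties [20].

- The map $\pi$ is proper, and it is biholomorphic over the noncritical points.
- Locally $(\nabla f)\circ\pi=\sigma G$, where $\sigma$ is a holomorphic function and $G$ is a nowhere vanishing holomorphic vector.
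- The map $(\pi,[G])$ to $\Omega\times\mathbb P^{N-1}$ is finite.
- The singular set of $\widetilde\Omega$ has codimension at least two.

Let $E$ be an irreducible component of $\{\sigma=0\}$, and let $a$ be the order of $\sigma$ along $E$. Near a general point $p\in E$, choose coordinates $(\tau,\zeta)\in\mathbb C\times\mathbb C^{N-1}$ with $E=\{\tau=0\}$. Absorbing a unit into $G$, we may take $\sigma=\tau^a$. Since $f\circ\pi$ vanishes on $E$ and $\partial_\tau(f\circ\pi)=\tau^aG^\top\partial_\tau\pi$,

$$f\circ\pi\ \text{ is divisible by }\ \tau^{a+1}.\tag{3}$$

It suffices to prove that $a\le\Delta$ for every $E$. Indeed, $(f\circ\pi)^\Delta/\sigma^{\Delta+1}$ then has order at least $\Delta-a\ge0$ along every $E$, so it is holomorphic by normality. The inequality follows by covering the compact preimage of a smaller closed ball with finitely many neighborhoods.

To bound $a$, we first choose a slice. Since $p$ is general, $(\pi,[G])|_E$ is an immersion near $p$, and $\pi|_E$ has constant rank $r\le N-1$. Split the coordinate indices into sets $I$ and $K$, with $|I|=r$, so that the local image of $E$ is a graph $z_K=\chi(z_I)$.

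By (3), $\partial_\zeta(f\circ\pi)=\tau^aG^\top\partial_\zeta\pi$ is divisible by $\tau^{a+1}$. So on $E$ the vector $G$ annihilates the tangent space of the graph, that is,

$$G_I=-(\partial\chi/\partial z_I)^\top G_K.$$

In particular $G_{l_0}(p)\ne0$ for some $l_0\in K$. Moreover, the immersion $(\pi,[G])|_E$ factors through the $N-1$ functions

$$z_i\quad(i\in I),\qquad G_l/G_{l_0}\quad(l\in K\setminus\{l_0\}).$$

These functions are therefore local coordinates on $E$.

Next we choose a perturbation. Let $z^0=\pi(p)$ and

$$\ell(z)=\frac{G(p)^\top(z-z^0)}{\omega(z^0)},\qquad H=\big(\nabla(\ell\omega)\big)\circ\pi .$$

Then $H(p)=G(p)$. On $E$, the vector $H$ depends only on $z_I$. Hence the functions

$$z_i-z_i^0\quad(i\in I),\qquad G_l/G_{l_0}-H_l/H_{l_0}\quad(l\in K\setminus\{l_0\})$$

are also coordinates on $E$, and they vanish at $p$. Call them $\zeta'$, and put $\tau'=\tau(G_{l_0}/H_{l_0})^{1/a}$. Then $(\tau',\zeta')$ are coordinates on $\widetilde\Omega$ at $p$.

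Consider $(T-\varepsilon\ell)\omega$ on the slice $z_I=z_I^0$. Its critical point equations pull back to

$$z_I=z_I^0,\qquad \tau^aG_l=\varepsilon H_l\quad(l\in K).$$

Because

$$\tau^aG_l-\varepsilon H_l=\tau^aG_{l_0}\Big(\frac{G_l}{G_{l_0}}-\frac{H_l}{H_{l_0}}\Big)+H_l\big((\tau')^a-\varepsilon\big),$$

these equations differ from $\zeta'=0$, $(\tau')^a=\varepsilon$ by an invertible holomorphic matrix wherever $\tau\ne0$. For small $\varepsilon\ne0$ they therefore have $a$ distinct simple solutions near $p$, all with $\tau\ne0$.

There $\pi$ is injective and locally biholomorphic. We obtain $a$ distinct nondegenerate critical points on the slice, and $T-\varepsilon\ell\ne0$ at each of them. Since $T-\varepsilon\ell$ is multi-affine, Lemma 4.3 gives $a\le\Delta$. □

Restricting Lemma 4.4 to real points gives (L) with $L=\Delta+1$. Every cluster point of a run has $\rho\ge\rho(Z_0)>0$. Lemmas 4.2 and 3.3 now prove the theorem. □

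### 4.3 Data with Slow Convergence

From now on all modes have size $d\ge2$, and $m\ge2$. Put $s=d-1$ and $S=ms$, so that $N=2S$.

**Theorem 4.5.** *In each of the two cases below, there are centered data with positive definite sample covariances and a strict local maximizer $Z^*$ with the following property. For every $\eta\in(0,1]$, there is a nonempty open set of starting points with $\rho>0$ from which every run of $\eta$-ALS satisfies*

$$\|Z_k-Z^*\|\asymp k^{-1/(L-2)},\qquad \rho(Z^*)-\rho(Z_k)\asymp k^{-L/(L-2)}.\tag{4}$$

1. *$L=2(m!)^{d-1}$. The data are whitened and $Z^*$ is a global maximizer.*
2. *$m\ge20$, and $L\ge4$ is an even integer with $L\ge2\big(m!\,m^{-4\lceil\sqrt m\rceil}\big)^{2(d-1)}$.*

*Proof.* **(Dynamics near a flat maximum)** We first reduce (4) to a property of $\rho$.

**Lemma 4.6.** *Let the covariances be positive definite and $\rho(Z^*)>0$. Suppose that, in analytic coordinates $(t,w)\in\mathbb R\times\mathbb R^{N-1}$ centered at $Z^*$,*

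$$\rho(Z^*)-\rho\asymp t^L+\|w\|^2\tag{5}$$

*for an even $L\ge4$. Then for each $\eta$, (4) holds for all runs from a nonempty open set of starting points with $\rho>0$.*

*Proof.* Let $e=\rho(Z^*)-\rho$. Its Hessian in $w$ is positive definite at the origin, and $\min_w e(t,w)\asymp t^L$. By the Morse lemma with a parameter, followed by a change of the variable $t$, we may assume $e=t^L+\|w\|^2$. Then $\|\nabla\rho\|\asymp|t|^{L-1}+\|w\|$, so (L) holds.

Start in the part of the chart where $e<\varepsilon$, with $\varepsilon$ small. By (A2) the next iterate lies in the chart, and by (A1) it again has $e<\varepsilon$. So the run stays there. Since $\nabla\rho(Z_k)\to0$, its only cluster point is $Z^*$. Lemma 3.3 gives the upper bounds in (4).

For the lower bounds, put $a_k=|t_k|$ and $b_k=\|w_k\|$. By (A2),

$$|a_{k+1}-a_k|\le C_1(a_k^{L-1}+b_k).$$

By (A1) and convexity, for some $c\in(0,1/2]$,

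$$b_{k+1}^2\le(1-c)b_k^2+a_k^L-a_{k+1}^L\le(1-c)b_k^2+LC_1a_k^{L-1}(a_k^{L-1}+b_k).$$

Hence $b_{k+1}\le\lambda b_k+C_2a_k^{L-1}$, where $\lambda=\sqrt{1-c}$. Set $C_3=(C_1+1)/(1-\lambda)$ and $\varphi_k=a_k-C_3b_k$. The two recursions give

$$\varphi_{k+1}\ge\varphi_k+b_k-Ca_k^{L-1}.$$

If $\varphi_k>0$, then $a_k^{L-1}\le C(\varphi_k^{L-1}+b_k^{L-1})$. None of these constants depends on $\varepsilon$. For small $\varepsilon$ the term $b_k$ absorbs $Cb_k^{L-1}$, and so

$$\varphi_{k+1}\ge\varphi_k(1-C\varphi_k^{L-2})>0.$$

It follows that $\varphi_{k+1}^{2-L}\le\varphi_k^{2-L}+C$. From the open set $\{e<\varepsilon,\ |t|>C_3\|w\|\}$ we therefore get $a_k\ge\varphi_k\ge ck^{-1/(L-2)}$. Since $e(Z_k)\ge a_k^L$, both lower bounds follow. □

**(Multi-affine powers)** Choose $S$ distinct real numbers $\tau_{j,u}$, with $j\le m$ and $u\le s$. Define linear coordinates $y_1,\dots,y_S$ on $\mathbb R^S$ by the Vandermonde system

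$$(x_j)_u=\sum_{i=1}^Sy_i\,\tau_{j,u}^{\,i-1}.$$

Put

$$W_i=\{y_{i+1}=\dots=y_S=0\},\qquad p_i=m+1-\lceil i/s\rceil .$$

Note that $p_1\cdots p_S=(m!)^s$.

**Lemma 4.7.**

1. *Every polynomial $F$ of degree at most $p_i$ agrees on $W_i$ with a multi-affine polynomial that has terms only in the degrees in which $F$ has terms.*
2. *There are multi-affine polynomials $g_i$, homogeneous of degree $p_i$, with the following property. Let $1\le a\le b\le S$. At points of $W_b$ near $0$ that satisfy $y_{i+1}=g_i$ for $a\le i<b$,*
$$g_b=y_a^{\,p_a\cdots p_b}\,\big(1+O(\|y\|)\big).$$

*Proof.* On $W_i$, the coordinates of any $\lceil i/s\rceil$ modes include $i$ values of the polynomial $\sum_{l\le i}y_l\tau^{l-1}$ at distinct nodes. They determine $y$ linearly. So every linear form agrees on $W_i$ with a linear form in those modes.

For the first statement, it suffices to treat a product of $p\le p_i$ linear forms. By induction, the product of the first $p-1$ agrees on $W_i$ with a combination of multi-affine monomials of degree $p-1$. Each such monomial leaves $m-p+1\ge\lceil i/s\rceil$ modes unused. Multiply it by the last linear form, expressed in those unused modes.

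For the second statement, let $g_i$ represent $y_i^{p_i}$ on $W_i$, and take $g_i=y_i$ when $p_i=1$. Then

$$g_i=y_i^{p_i}+O\big(\|y\|\max_{l>i}|y_l|\big).$$

We show by downward induction that $g_i=y_i^{p_i}(1+O(\|y\|))$ at the points in question, for $a\le i\le b$. For $i=b$ we have $g_b=y_b^{p_b}$ exactly. For $i<b$, the induction hypothesis gives $\max_{l>i}|y_l|=O(|y_{i+1}|)=O(|g_i|)$. Thus $g_i=y_i^{p_i}+O(\|y\|\,|g_i|)$, which proves the claim. Composing these relations finishes the proof. □

In both constructions, $Z^*$ is the origin of the chart $(x,x')$. We use twice the following observation. If $g(t,w)$ is analytic and $g(t,0)=t^P(1+O(t))$, then $g=g(t,0)+O(\|w\|)$, and so

$$g^2+\|w\|^2\asymp t^{2P}+\|w\|^2.\tag{6}$$

**(Whitened data)** Let $r_i=y_{i+1}-g_i$ for $i<S$. Let $\mathbf R$ be the linear map

$$\mathbf R\,\mathcal U=\big(r_1[\mathcal U],\dots,r_{S-1}[\mathcal U],g_S[\mathcal U]\big).$$

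Choose $\epsilon>0$ such that $\mathbf K=\mathbf I-\epsilon\mathbf R^\top\mathbf R$ is positive definite. Take both covariances equal to $\mathbf I$ and the cross-covariance equal to $\mathbf K$. This is admissible because $\|\mathbf K\|\le1$. For unit tensors,

$$2(1-\rho)=\langle\mathcal U-\mathcal V,\mathbf K(\mathcal U-\mathcal V)\rangle+\epsilon\|\mathbf R\,\mathcal U\|^2+\epsilon\|\mathbf R\mathcal V\|^2 .$$

Thus $\rho(Z^*)=1$. Since $x\mapsto\mathcal U(x)/\|\mathcal U(x)\|_F$ is an immersion, near $Z^*$ we have

$$1-\rho\asymp\|x-x'\|^2+\sum_{i<S}r_i(x)^2+g_S(x)^2 .$$

The functions $t=y_1(x)$ and $w=(r_1(x),\dots,r_{S-1}(x),x'-x)$ have independent linear parts, so they are local coordinates. On $w=0$, Lemma 4.7 gives $g_S=t^{(m!)^s}(1+O(t))$. By (6), condition (5) holds with $L=2(m!)^s$. This proves case 1.

**(General covariances)** The previous construction spends $x'$ on copying $x$. We now run a second chain in $x'$. To keep the covariances positive definite, we reserve a few coordinates to cancel the squared Frobenius norm along the chain.

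Let $h=\lceil\sqrt m\rceil$ and $b=(m+1-3h)s$. Since $m\ge20$, we have $m\ge4h$, so $b\ge h+1$. Also $p_b=3h$. For a polynomial $F$ of degree at most $3h$, let $\hat F$ be a multi-affine representative on $W_b$ given by Lemma 4.7.

Partition the modes into sets $J_1,\dots,J_h$ of size at most $h$, and put

$$\psi_l=\prod_{j\in J_l}(1+\|x_j\|^2)-1.$$

Let $v(x)\in\mathbb R^{S-1}$ list the multi-affine polynomials

$$y_l-\hat\psi_l\quad(l\le h),\qquad y_{i+1}-g_i\quad(h<i<b),\qquad y_i\quad(i>b).$$

Their linear parts are the coordinates $y_i$ with $i\ne h+1$. Hence $(y_{h+1},v)$ are local coordinates at $0$. By Lemma 4.7, on $v=0$,

$$g_b=y_{h+1}^{\,P}\big(1+O(y_{h+1})\big),\qquad P=p_{h+1}\cdots p_b .\tag{7}$$

Here $P\ge2$, and

$$P\ge m^{-h}\Big(\frac{m!}{(3h-1)!}\Big)^s\ge\big(m!\,m^{-4h}\big)^s.$$

Since $\psi_l=\hat\psi_l$ on $W_b$, we have $y_l-\psi_l=O(\|v\|)$. Expanding $\|\mathcal U(x)\|_F^2=\prod_l(1+\psi_l)$ in these differences gives $\|\mathcal U(x)\|_F^2=F+O(\|v\|^2)$, where

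$$F=\prod_{l\le h}(1+y_l)-\sum_{l\le h}(y_l-\psi_l)\prod_{l'\le h,\ l'\ne l}(1+y_{l'}).$$

The degree of $F$ is less than $3h$. As $F-\hat F$ vanishes on $W_b$, we can write $F-\hat F=\sum_{i>b}y_iF_i$ with $\deg F_i<3h$. Furthermore, $F_i-\hat F_i=O(\|v\|)$. The quadratic form

$$Q_0(\mathcal U)=\|\mathcal U\|_F^2-\mathbf 1[\mathcal U]\,\hat F[\mathcal U]-\sum_{i>b}y_i[\mathcal U]\,\hat F_i[\mathcal U]$$

therefore satisfies $Q_0(\mathcal U(x))=O(\|v(x)\|^2)$.

On the kernel of the positive semidefinite form $\mathbf 1[\mathcal U]^2+\|v[\mathcal U]\|^2$, the form $Q_0$ equals $\|\mathcal U\|_F^2$. By compactness of the unit sphere,

$$A_0(\mathcal U)=\mathbf 1[\mathcal U]^2+\|v[\mathcal U]\|^2+\epsilon Q_0(\mathcal U)$$

is positive definite for all small $\epsilon>0$. For small $\epsilon$ we also have $A_0(\mathcal U(x))=1+Q(x)$, with $Q\asymp\|v\|^2$ near $0$.

Define the data by

$$\begin{aligned}
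A(\mathcal U)&=A_0(\mathcal U)+g_b[\mathcal U]^2,\\
B(\mathcal V)&=A_0(\mathcal V)+g_b[\mathcal V]^2+y_{h+1}[\mathcal V]^2,\\
T(\mathcal U,\mathcal V)&=\rho^*\big(\mathbf 1[\mathcal U]\,\mathbf 1[\mathcal V]+g_b[\mathcal U]\,y_{h+1}[\mathcal V]\big).
\end{aligned}$$

Both $A$ and $B$ are positive definite, and so is the joint covariance for small $\rho^*>0$. In the chart, put $\alpha=g_b(x)$ and $\beta=y_{h+1}(x')$. A direct expansion gives

$$AB-(1+\alpha\beta)^2=(\beta-\alpha)^2+Q(x)\,B+\big(Q(x')+g_b(x')^2\big)(1+\alpha^2).$$

Consequently, near $Z^*$,

$$\rho^*-\rho\asymp(\beta-\alpha)^2+\|v(x)\|^2+\|v(x')\|^2+g_b(x')^2 .$$

Take the local coordinates $t=y_{h+1}(x)$ and $w=(v(x),v(x'),\beta-\alpha)$. On $w=0$, two applications of (7) give $g_b(x')=t^{P^2}(1+O(t))$. By (6), condition (5) holds with $L=2P^2$. This proves case 2. □

### 4.4 The Worst-Case Exponent

Let $\Gamma(m,d)$ be the infimum of all $p>0$ such that every run of ALS satisfying Assumption 1, on any data of this shape, has $\|Z_k-Z^*\|=O(k^{-1/p})$. Equivalently, accuracy $\varepsilon$ is always reached and kept after $O(\varepsilon^{-p})$ sweeps.

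**Corollary 4.8.** *There is an absolute constant $c>0$ such that, for all $m,d\ge2$ and $N=2m(d-1)$,*

$$\max\{m^{N/4},\ (cm)^N\}\le\Gamma(m,d)\le(4m)^N .$$

*As $m\to\infty$, uniformly in $d$,*

$$\frac1{\mathrm e}-o(1)\le\frac{\Gamma(m,d)^{1/N}}{m}\le2+o(1).$$

*For $d=2$, the upper constant improves to $2/\mathrm e$. The same bounds hold if only positive definite covariances are allowed, as in [3], and they hold for $\eta$-ALS.*

*Proof.* Theorem 4.1 gives $\Gamma\le(N+2)(2m-1)^N$, and $N+2\le2^N$. For $d=2$ it also gives $\Gamma\le(2m+2)4^m(m!)^2$. With Stirling's formula, these prove the upper bounds.

Each example in Theorem 4.5 gives $\Gamma\ge L-2\ge L/2$. Case 1 and $m!\ge m^{m/2}$ give $\Gamma\ge m^{N/4}$. For $m\ge20$, case 2 and $m!\ge(m/\mathrm e)^m$ give

$$\Gamma^{1/N}\ge\frac m{\mathrm e}\,m^{-4\lceil\sqrt m\rceil/m}.$$

The last factor is positive and tends to one. For $m<20$, we have $\Gamma\ge1\ge(m/20)^N$. □

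## 5 Conclusion

The unspecified rate in the convergence theorem of [3] can be replaced by an explicit one, which also holds for inexact updates. For tensors with equal mode sizes, the worst-case exponent is $\Theta(m)^N$, where $N$ is the number of free parameters. Exponentially large exponents occur even for whitened data and for runs that converge to the global maximum.

We have not determined the constant in the base. For $d=2$ and large $m$, it lies between $1/\mathrm e$ and $2/\mathrm e$. The slow examples are specially constructed and have equal mode sizes, and matching lower bounds for unbalanced shapes remain open.
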